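# Generalization Error of Mean-field Graph Neural Networks: A Short Proof with the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminian, He, Reinert, Szpruch and Cohen (2024) bound the expected generalization error of a KL-regularized mean-field graph neural network by $\alpha C/n$. Here $n$ is the number of graphs, $\alpha$ is the inverse temperature and $C$ is explicit. We prove this theorem, with the same constant, in about a page. The proof uses Pinsker's inequality and the tangent lines of a convex function, and needs no calculus on spaces of measures. It also closes a gap: the original argument relies on an inequality with an incorrect constant, and the classical stability argument gives only $2\alpha C/n$. An example shows that $C$ cannot be reduced.

## 1 Introduction

Graph neural networks (GNNs) are often trained with more parameters than samples, so generalization bounds that do not grow with the width are of particular interest. In the mean-field regime (Mei et al., 2018), a hidden layer is described by a probability measure on the parameters of one unit. Training with a KL penalty then selects a Gibbs measure. The main theorem of Aminian et al. (2024, Theorem 4.9) states that this measure has expected generalization error at most $\alpha C/n$.

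Their proof bounds the generalization error from above and from below by KL divergences between two Gibbs measures. Both bounds use functional-derivative results of Aminian et al. (2023). We instead estimate one real number: the change in the prediction at a training graph when that graph is resampled. The contributions are the following.

- We give a short, self-contained proof of the bound $\alpha C/n$ for every $n$ and $\alpha$.
- We avoid the factor 2 that is usually lost in passing from deleting a sample to replacing it. The new step confines the change in prediction to an interval of half the usual length, and bounds the absolute value by its chord there.
- We use a single example to show that the constant is optimal, that the original argument does not deliver it, and that the theorem does not extend to arbitrary nonlinear readouts.

**Notations:** We write $\langle f,m\rangle=\int f\,\mathrm dm$ and $\mathrm{KL}(m\|q)=\langle\log\frac{\mathrm dm}{\mathrm dq},m\rangle$. The expression $q\propto\pi e^{g}$ denotes the probability measure whose density with respect to $\pi$ is proportional to $e^g$. As in Aminian et al. (2024), all maps, including the learning algorithm, are understood to be measurable.

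## 2 The Model

### 2.1 Preliminaries

**Graph samples:** A sample is $z=(\mathbf x,y)$, where $y$ is a label and $\mathbf x=(\mathbf F,\mathbf A)$ consists of the feature and adjacency matrices of a graph with $N\le N_{\max}$ nodes. The training samples $Z_1,\dots,Z_n$ are i.i.d. with law $\mu$, and $\mu_n$ is their empirical measure.

**Graph filters:** A filter $G$ assigns to $\mathbf A$ an $N\times N$ matrix. The aggregated feature of node $j$ is $G(\mathbf A)[j,:]\mathbf F$.

### 2.2 Problem Formulation

**Generic GNN:** Given a unit function $\phi$ and a probability measure $m$ on the parameter space $\mathcal W$, the network outputs
$$
\Psi(m,\mathbf x)=\psi\Big(\sum_{j=1}^N\mathbb E_{W\sim m}\big[\phi(W,G(\mathbf A)[j,:]\mathbf F)\big]\Big).
$$
Following Aminian et al. (2024, Sec. 2.2), the readout $\psi$ is either the sum, $\psi(t)=t$, or the mean, $\psi(t)=t/N$.

**Risks and generalization error:** For a loss $\ell$, put $\ell_z(m)=\ell(\Psi(m,\mathbf x),y)$ and $\mathrm R(m,\nu)=\int\ell_z(m)\,\nu(\mathrm dz)$. The expected generalization error of an algorithm $\mu_n\mapsto m(\mu_n)$ is
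$$
\overline{\mathrm{gen}}(m(\mu_n),\mu)=\mathbb E\big[\mathrm R(m(\mu_n),\mu)-\mathrm R(m(\mu_n),\mu_n)\big].
$$

## 3 Related Works

**GNNs and the mean-field regime:** The bounds of Garg et al. (2020) and Liao et al. (2021) have rate $O(1/\sqrt n)$ and grow with the width. Aminian et al. (2023) obtained the rate $O(1/n)$ for mean-field networks by differentiating the Gibbs measure with respect to the data. Aminian et al. (2024) treated GNNs by a symmetrized KL argument.

**Stability:** The closest earlier method is that of Bousquet and Elisseeff (2002, Sec. 5), who studied regularized learning, including relative entropy regularization. In the present model, their method shows that deleting a sample changes the loss by at most $\alpha C/n$. A replacement is a deletion followed by an insertion, which gives $2\alpha C/n$. We borrow their leave-one-out comparison and the standard resampling identity (see their Lemma 7).

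**Entropy inequalities:** Lemma A.2 below is the familiar strong convexity of an entropy-regularized objective; see Nitanda et al. (2022, Proposition 1). We include its short proof. Comparing the output of an algorithm with its average over the data is the basic device of mutual information bounds (Xu and Raginsky, 2017; Bu et al., 2020). The last step in the proof of Proposition 4.5 is the compensation identity (Topsøe, 1967).

## 4 The Generalization Error of the Gibbs Measure

Fix a prior $\pi$ and $\alpha>0$. The Gibbs measure $\mathrm m^\alpha(\mu_n)$ is the minimizer of
$$
\mathrm R(m,\mu_n)+\tfrac1\alpha\mathrm{KL}(m\|\pi).\tag{1}
$$
We work under the hypotheses of the original theorem.

**Assumption 4.1** (Loss function). On the range of the network outputs, $\ell(\cdot,y)$ is convex and continuously differentiable, with $|\partial_{\hat y}\ell|\le M_{\ell'}$.

**Assumption 4.2** (Unit function). We have $|\phi|\le M_\phi$.

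**Assumption 4.3** (Readout function). The readout $\psi$ is $L_\psi$-Lipschitz and $\psi(0)=0$.

Set
$$
C=(M_{\ell'}M_\phi L_\psi N_{\max})^2,\qquad \varepsilon=\frac{\alpha\sqrt C}{n}.
$$
If $C=0$, the loss does not depend on $m$ and the expected generalization error vanishes. We therefore take $C>0$.

**Assumptions Discussion:** Define
$$
f_z(w)=\frac1{NM_\phi}\sum_{j=1}^N\phi(w,G(\mathbf A)[j,:]\mathbf F),\qquad H_z(t)=\ell\big(\psi(NM_\phi t),y\big).
$$
The model and the assumptions enter the proof only through the following facts:
$$
\ell_z(m)=H_z(\langle f_z,m\rangle),\qquad |f_z|\le1,\qquad H_z\text{ is convex and }\mathcal C^1,\qquad |H_z'|\le\sqrt C.\tag{2}
$$
Put $c_z(m)=-\frac\alpha nH_z'(\langle f_z,m\rangle)$, so that $|c_z(m)|\le\varepsilon$. For a finite list $S$ of samples, of any length, define the objective and the Gibbs equation by
$$
V_S(m)=\mathrm{KL}(m\|\pi)+\frac\alpha n\sum_{z\in S}\ell_z(m),\qquad
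q\propto\pi\exp\Big(\sum_{z\in S}c_z(q)f_z\Big).\tag{3}
$$
The equation has exactly one solution, and this solution is the unique minimizer of $V_S$ (App. A). When $S$ is the training set, $V_S$ is $\alpha$ times (1), and the equation is the one that defines $\mathrm m^\alpha(\mu_n)$ in Aminian et al. (2024).

### 4.1 Generalization Error via a Chord Inequality

The theorem follows from two propositions, one pointwise and one on average. Proofs are in App. B.

Fix $S=(z_2,\dots,z_n)$. Let $m_0$ be the Gibbs measure of $S$, and let $m_z$ be that of $(z,z_2,\dots,z_n)$. Write
$$
c_z(m_z)f_z=a_z\tilde f_z,\qquad\text{with } a_z\in[0,\varepsilon]\text{ and }\tilde f_z=\pm f_z,
$$
taking the plus sign when $a_z=0$. Define
$$
r_z=\sqrt{2\big(V_S(m_z)-V_S(m_0)\big)},\qquad \Delta(z,z')=\langle\tilde f_z,\,m_z-m_{z'}\rangle.
$$
Thus $r_z$ measures the cost of accommodating $z$. Up to sign and scale, $\Delta(z,z')$ is the change in the prediction at $z$ when $z$ is replaced by $z'$.

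**Proposition 4.4.** *Under Assumptions 4.1–4.3, for all $z$ and $z'$,*
$$
r_z\le\varepsilon\qquad\text{and}\qquad|\Delta(z,z')-r_z|\le\varepsilon.
$$

The interval $[r_z-\varepsilon,r_z+\varepsilon]$ does not depend on $z'$. On it, the absolute value lies below its chord. The chord is affine, so it can be averaged over $z'$ exactly.

**Proposition 4.5.** *Under Assumptions 4.1–4.3, if $Z$ and $Z'$ are independent with law $\mu$, then*
$$
\mathbb E|\Delta(Z,Z')|\le\varepsilon.
$$

**Theorem 4.6** (Generalization error of generic GNNs). *Under Assumptions 4.1–4.3, for every $n\ge1$ and $\alpha>0$,*
$$
\big|\overline{\mathrm{gen}}(\mathrm m^\alpha(\mu_n),\mu)\big|\le\frac{\alpha C}{n},\qquad C=(M_{\ell'}M_\phi L_\psi N_{\max})^2.
$$

*Remark 4.7* (Readout functions). For the mean-readout, (2) holds with $C=(M_{\ell'}M_\phi)^2$ even if the graph sizes vary, and hence so does the theorem. The proof also covers every nonlinear Lipschitz readout for which $H_z$ remains convex and $\mathcal C^1$. For an arbitrary Lipschitz readout the bound is false (App. C). The original proof likewise uses linearity of the readout, in its Proposition 4.8.

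*Remark 4.8* (Convolutional and message passing networks). In (2), $M_\phi$ only needs to bound the average of $\phi$ over the nodes. This is the form in which Aminian et al. (2024, Propositions 4.19 and 4.24) apply their theorem to these two architectures.

*Remark 4.9* (Comparison with Zhu and Bu, 2024). The classical Gibbs algorithm with a loss in $[a,b]$ satisfies (2) with $H_z$ affine and $\sqrt C=(b-a)/2$. The proof therefore gives $\alpha(b-a)^2/(4n)$ for every $n$. Zhu and Bu (2024, Theorem 5) obtain this constant asymptotically.

### 4.2 Comparison to Previous Works

Proposition 4.6 of Aminian et al. (2024) asserts that
$$
\overline{\mathrm{gen}}(m(\mu_n),\mu)\le\sqrt{C/2}\;\mathbb E\sqrt{\mathrm{KL}\big(m(\mu_n)\,\|\,m(\mu_{n,(1)})\big)},\tag{4}
$$
where $\mu_{n,(1)}$ is $\mu_n$ with its first sample redrawn. App. C gives a counterexample to (4). The first of their two proofs of it actually ends with $\sqrt{2C}$ in place of $\sqrt{C/2}$. With that factor, their argument yields $4\alpha C/n$. This improves to $2\alpha C/n$ on noting that the two halves of the symmetrized divergence have equal means.

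| Approach | Ingredients | Bound established |
|---|---|---|
| Functional derivatives (Aminian et al., 2024) | Two results of Aminian et al. (2023), a KL upper bound, a symmetrized KL lower bound | $4\alpha C/n$, improvable to $2\alpha C/n$ |
| Stability (method of Bousquet and Elisseeff, 2002) | Convexity, Pinsker | $2\alpha C/n$ |
| **Chord inequality (Theorem 4.6)** | Convexity, Pinsker | $\alpha C/n$ |

If only the rate is wanted, our proof can stop at $r_z\le\varepsilon$. That already gives $|\Delta|\le2\varepsilon$ and is essentially the classical argument. The new parts are the second bound in Proposition 4.4 and its use in Proposition 4.5. We know of no earlier complete proof with the constant $C$, and App. C shows that no smaller multiple of $C$ is valid.

## 5 Conclusions and Future Work

The bound $\alpha C/n$ for mean-field GNNs holds with its stated, optimal constant, and it follows from convexity and Pinsker's inequality. The chord step uses the fact that the network output is a scalar. Finding the best constant for vector-valued outputs, as in multi-class classification, is a natural next question.

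## Appendix A Preliminaries

**Lemma A.1** (Pinsker's inequality; see Tsybakov, 2009, Lemma 2.5). *For probability measures $m,q$ and a function $f$ with $|f|\le1$,*
$$
\langle f,m-q\rangle^2\le2\,\mathrm{KL}(m\|q).
$$

**Lemma A.2** (Tangent inequality). *Suppose that $q\propto\pi\exp\big(g+\sum_{z\in S}c_z(q)f_z\big)$ with $g$ bounded. Then, whenever $\mathrm{KL}(m\|\pi)<\infty$,*
$$
V_S(m)-V_S(q)\ge\mathrm{KL}(m\|q)+\langle g,m-q\rangle.
$$

*Proof.* Split $\log\frac{\mathrm dm}{\mathrm d\pi}=\log\frac{\mathrm dm}{\mathrm dq}+\log\frac{\mathrm dq}{\mathrm d\pi}$. Constants integrate to zero against $m-q$, so
$$
\mathrm{KL}(m\|\pi)-\mathrm{KL}(q\|\pi)=\mathrm{KL}(m\|q)+\Big\langle g+\sum_{z\in S}c_z(q)f_z,\;m-q\Big\rangle.
$$
By convexity of $H_z$, we have $\frac\alpha n\big(\ell_z(m)-\ell_z(q)\big)\ge-c_z(q)\langle f_z,m-q\rangle$ for each $z\in S$. Add these inequalities to the identity. ∎

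**The Gibbs measure is well defined:** This is a premise of the original theorem, and we check it only for completeness. For $b\in[-\varepsilon,\varepsilon]^S$, let $q_b\propto\pi\exp(\sum_{z\in S}b_zf_z)$. The map $b\mapsto(c_z(q_b))_{z\in S}$ sends this cube continuously into itself, so Brouwer's theorem gives a solution of the equation in (3). For empty $S$, the solution is $\pi$. By Lemma A.2 with $g=0$, any solution is the unique minimizer of $V_S$.

For lists of length at most $n$, the solutions have densities between $e^{-2n\varepsilon}$ and $e^{2n\varepsilon}$ with respect to $\pi$. So do their mixtures. All log-density ratios in App. B are therefore bounded.

## Appendix B Proofs of Section 4

**Proposition 4.4 (restated).** *We have $r_z\le\varepsilon$ and $|\Delta(z,z')-r_z|\le\varepsilon$.*

*Proof.* Lemma A.2 with $q=m_0$ and $g=0$ gives
$$
2\,\mathrm{KL}(m_z\|m_0)\le r_z^2.\tag{5}
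$$
Lemma A.2 with $q=m_z$ and $g=a_z\tilde f_z$, followed by Pinsker's inequality, gives
$$
r_z^2+t^2-2a_zt\le2\big(V_S(m)-V_S(m_0)\big),\qquad\text{where } t=\langle\tilde f_z,m_z-m\rangle.\tag{6}
$$
Taking $m=m_0$ in (6) yields $r_z^2\le2a_zt-t^2\le a_z^2$. Hence $r_z\le a_z\le\varepsilon$ for every $z$.

Now write $\Delta=\Delta(z,z')$. If $\Delta\le0$, then $r_z\le a_z$ and (6) with $m=m_{z'}$ give
$$
(\Delta-r_z)^2\le r_z^2+\Delta^2-2a_z\Delta\le r_{z'}^2\le\varepsilon^2.
$$
If $\Delta\ge0$, then $\Delta-r_z\ge-\varepsilon$, while Pinsker's inequality and (5) give
$$
\Delta=\langle\tilde f_z,m_z-m_0\rangle-\langle\tilde f_z,m_{z'}-m_0\rangle\le r_z+r_{z'}\le r_z+\varepsilon.\qquad∎
$$

**Proposition 4.5 (restated).** *We have $\mathbb E|\Delta(Z,Z')|\le\varepsilon$.*

*Proof.* For $r,t\in[-\varepsilon,\varepsilon]$, both $(\varepsilon-r)(\varepsilon-t)$ and $(\varepsilon+r)(\varepsilon+t)$ are nonnegative. Therefore $\varepsilon|r+t|\le\varepsilon^2+rt$. By Proposition 4.4, we may take $r=r_z$ and $t=\Delta(z,z')-r_z$. This gives the chord inequality
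$$
\varepsilon|\Delta(z,z')|\le\varepsilon^2+r_z\big(\Delta(z,z')-r_z\big).
$$
Let $\bar m=\mathbb E[m_Z]$ and $s_z=\mathbb E[\Delta(z,Z')]=\langle\tilde f_z,m_z-\bar m\rangle$. Average over $z'$, and then use $2r_zs_z\le r_z^2+s_z^2$, Pinsker's inequality and (5):
$$
\begin{aligned}
\varepsilon\,\mathbb E|\Delta(z,Z')|-\varepsilon^2
&\le r_z(s_z-r_z)\le\tfrac12\big(s_z^2-r_z^2\big)\\
&\le\mathrm{KL}(m_z\|\bar m)-\mathrm{KL}(m_z\|m_0)
=-\Big\langle\log\frac{\mathrm d\bar m}{\mathrm dm_0},\,m_z\Big\rangle.
\end{aligned}
$$
The average of the last expression over $z\sim\mu$ is $-\mathrm{KL}(\bar m\|m_0)\le0$. ∎

**Theorem 4.6 (restated).** *We have $|\overline{\mathrm{gen}}(\mathrm m^\alpha(\mu_n),\mu)|\le\alpha C/n$.*

*Proof.* Take $S=(Z_2,\dots,Z_n)$, and let $Z,Z'\sim\mu$ be independent of each other and of $S$. The expected true risk is $\mathbb E[\ell_Z(m_{Z'})]$. The Gibbs measure is symmetric in the samples, so the expected empirical risk is $\mathbb E[\ell_Z(m_Z)]$. By (2), and by Proposition 4.5 applied conditionally on $S$,
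$$
\big|\overline{\mathrm{gen}}(\mathrm m^\alpha(\mu_n),\mu)\big|
\le\mathbb E\big|\ell_Z(m_{Z'})-\ell_Z(m_Z)\big|
\le\sqrt C\;\mathbb E|\Delta(Z,Z')|
\le\sqrt C\,\varepsilon=\frac{\alpha C}{n}.\qquad∎
$$

## Appendix C Details of Remark 4.7 and Section 4.2

This appendix is not used in the proof of the theorem. It adapts the coin-tossing example of Zhu and Bu (2024, Remark 3).

Let every graph have one node, label $1$, and a feature $X$ that is uniform on $\{-1,1\}$. Let $G(\mathbf A)=\mathbf A+I$, let $\pi$ be uniform on $[-1,1]$, and take
$$
\phi(w,x)=x\operatorname{sgn}(w),\qquad\ell(\hat y,y)=2-y\hat y.
$$
Write $u=\langle\operatorname{sgn},m\rangle$ and $\bar X=\frac1n\sum_iX_i$. Then $\mathbb E\bar X^2=1/n$ and $\mathbb E\bar X^4\le3/n^2$.

**Optimality of the constant:** Take $\psi(t)=t$, so that $C=1$. The empirical risk is $2-\bar Xu$ and the true risk is $2$. The Gibbs measure is $q_{\alpha\bar X}$, where $q_\theta\propto\pi e^{\theta\operatorname{sgn}}$. Since $t\tanh t\ge t^2-t^4/3$,
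$$
\overline{\mathrm{gen}}=\mathbb E\big[\bar X\tanh(\alpha\bar X)\big]\ge\frac\alpha n\Big(1-\frac{\alpha^2}{n}\Big).\tag{7}
$$
Hence the ratio of the two sides in Theorem 4.6 tends to $1$ as $n\to\infty$.

**Failure of (4):** Since $(\log\cosh)''\le1$,
$$
\mathrm{KL}(q_\theta\|q_{\theta'})=\log\cosh\theta'-\log\cosh\theta-(\theta'-\theta)\tanh\theta\le\tfrac12(\theta-\theta')^2.
$$
Redrawing one sample moves $\alpha\bar X$ by $2\alpha/n$ with probability $1/2$, and otherwise leaves it unchanged. The right side of (4) is therefore at most $\alpha/(2n)$. This contradicts (7) when $n>2\alpha^2$.

**Arbitrary Lipschitz readouts:** Take $\alpha=1$ and $n$ odd. Let $\psi(t)=t+t^2$ on $[-1,1]$, continued along its tangent lines. Then $\psi(0)=0$, $L_\psi=3$ and $C=9$. The empirical risk is $2-\bar Xu-u^2$ and the true risk is $2-u^2$.

For given $u$, the density $1+u\operatorname{sgn}$ minimizes $\mathrm{KL}(m\|\pi)$. So (1) reduces to a continuous problem in $u\in[-1,1]$ and has a minimizer. The entropy has infinite slope at $u=\pm1$, so every minimizer is interior and satisfies the Gibbs equation.

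Reflecting $w\mapsto-w$ shows that every minimizer has $\bar Xu\ge0$. Comparison with the uniform law on $\{w:w\bar X>0\}$ gives
$$
\bar Xu+u^2\ge|\bar X|+1-\log2,
$$
so $u^2\ge1-\log2>1/4$. By Hölder's inequality,
$$
\overline{\mathrm{gen}}=\mathbb E[\bar Xu]\ge\tfrac12\,\mathbb E|\bar X|\ge\frac{(\mathbb E\bar X^2)^{3/2}}{2\,(\mathbb E\bar X^4)^{1/2}}\ge\frac1{2\sqrt{3n}}.
$$
Thus no bound of order $1/n$ holds for all Lipschitz readouts.
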